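# What a Client Silence Table Is Worth: Nonconvex Federated Learning with Anonymous Stateless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated primal-dual methods store state for every client. FedCVC also stores a silence table, which records how long each client has been absent. We quantify what is lost when clients keep no state at all. In our model, $N$ anonymous clients with $L$-smooth nonconvex losses are drawn independently and uniformly, and each answers $K$ gradient queries per visit. Let $\Gamma=L\Delta/\epsilon^2$, where $\Delta$ is the initial gap and $\epsilon$ the target gradient norm. Suppose that dimension and heterogeneity are unrestricted and that $N$ exceeds a logarithm of the parameters.

With exact gradients and fixed $K\ge2$, the minimax number of visits is $\tilde\Theta(N^2+N\Gamma)$. Up to logarithms, the coefficient of $\Gamma$ remains $N^{1-o(1)}$ whenever $K=N^{o(1)}$. With one stochastic gradient of variance $\sigma^2$ per visit, and with $\Gamma$ and $\sigma^2/\epsilon^2$ also above a logarithm, the minimax number is $\tilde\Theta(N^2\sigma^4L\Delta/\epsilon^6)$. A silence counter, with no dual variable, lowers these costs to $\tilde O(N+\sqrt N\,\Gamma)$ and $\tilde O((N+\sigma^2/\epsilon^2)\Gamma)$.

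## 1. Introduction

Under partial participation, federated learning (FL) must optimize an average over clients while seeing only a few of them at a time. FedDyn [2] and SCAFFOLD [3] store a vector for each client, which becomes stale while the client is away. FedCVC [1] counts the rounds of silence and rescales the dual update accordingly. Its aim is to remove the factor $N/M$ that appears in FedDyn's rate when $M$ of $N$ clients participate. Cross-device methods take the opposite route and keep no client state [5, 6].

The silence table separates two roles of client state. A dual vector remembers a gradient, whereas a counter only remembers that a visit took place. We ask whether this second kind of memory matters, or whether a sufficiently powerful server can do without it.

Standard lower bounds do not answer this question. Finite-sum bounds reveal the client's index, so they apply equally to stateful methods. Bounds for general stochastic oracles do not restrict the population to $N$ equally weighted smooth clients, a structure that the server can exploit.

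Our contributions are as follows. The lower bounds hold against all randomized algorithms, under the logarithmic size conditions in the theorems.

- **Exact gradients.** For fixed $K\ge2$ and unrestricted heterogeneity, stateless clients need $\tilde\Theta(N^2+N\Gamma)$ visits. This is the cost of a full pass over the clients for every step of gradient descent. For $2\le K\le N$ we achieve $\tilde O(N^2+N\Gamma/\sqrt K)$, and we show that a polynomial saving requires polynomially many local queries (Theorems 2 and 4).
- **Stochastic gradients.** For $K=1$ and heterogeneity $\zeta\ge\sigma$, the complexity is $\tilde\Theta(\Gamma\min\{\zeta,N\sigma^2/\epsilon\}^2/\epsilon^2)$. Minibatch SGD is thus nearly optimal when $\zeta\le N\sigma^2/\epsilon$. Without a heterogeneity bound, the dependence on accuracy is $\epsilon^{-6}$ (Theorems 3 and 5).
- **Separation.** A silence counter alone improves the coefficient $N$ to $\sqrt N$ and the dependence $\epsilon^{-6}$ to $\epsilon^{-4}$, up to logarithms (Theorem 1). This is the easy direction and uses known optimizers.

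## 2. Related Work

**Stateful and indexed methods.** SCAFFOLD-M and its variance-reduced version [4] converge without a heterogeneity bound by storing control variates. With indexed access, SPIDER [7] uses $O(N+\sqrt N\,\Gamma)$ gradients. Peng, Tang and Jia [8] show that this is optimal even for individually smooth losses.

**Finite sums without indices.** This is the closest work. Arjevani [9] showed that hiding indices limits variance reduction. Arjevani, Daniely, Jegelka and Lin [10] identified an additive cost of order $N^2$ and recovered exact gradients by rounding empirical frequencies. In their convex results, the coefficient of the optimization term lies between $\sqrt N$ and $N$. Their rounding combined with SPIDER gives our upper bound for $K=2$. The matching nonconvex lower bound, the dependence on $K$, and the stochastic results are our contributions.

**Techniques.** Our hard function builds on the chain idea of Carmon et al. [12], which Arjevani et al. [11] extended to stochastic oracles. Our client-deletion argument adapts average leave-one-out stability [13], as used for subsampling by Blanc [14]. Our noisy estimator is a blockwise version of the trimmed mean [15].

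## 3. Preliminaries

Let $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N\ge2$.

**Assumption 1.** Every $f_i$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** A query at $w$ to client $i$ returns a fresh random vector with mean $\nabla f_i(w)$ and variance at most $\sigma^2$. Its law may depend on $i$ and $w$.

**Assumption 3.** For all $w$, $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2$. We allow $\zeta=\infty$.

At each *visit*, the server sends a program that makes at most $K$ adaptive gradient queries. A client is drawn uniformly and independently of the past. It runs the program and returns the answers. The server knows all parameters, may randomize, and has unlimited memory and computation.

In the **stateless** model, neither the server nor the program learns anything about the client beyond these answers. In the **counter** model, the program at visit $t$ can also read $R_i^t$, the time since that client's previous visit, with $R_i^t=\infty$ on a first visit.

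Let $T_0$ and $T_R$ be the least numbers of visits in these two models that yield $\|\nabla f(\hat w)\|\le\epsilon$ with probability at least $2/3$, for every instance in every dimension. Throughout,

$$\Gamma=\frac{L\Delta}{\epsilon^2}\ge2,\qquad \ell=\ln\big(N\Gamma(1+\sigma/\epsilon)\big),\qquad \zeta_*=\min\Big\{\zeta,\frac{N\sigma^2}{\epsilon}\Big\},\qquad \epsilon'=\frac{\epsilon}{50}.$$

The symbols $c,C$ denote positive absolute constants, and a tilde hides powers of $\ell$.

All our algorithms start at $0$, take $I=\lceil L\Delta/\epsilon'^2\rceil$ steps

$$w^{t+1}=w^t-\frac{\epsilon'}{L}\frac{G^t}{\|G^t\|},$$

and output a uniformly random $w^t$ with $t<I$. There is no move if $G^t=0$. Write $e^t=G^t-\nabla f(w^t)$.

**Lemma 1.** *(i) Suppose an event $\mathcal G$ has probability at least $0.9$ and $\mathbb E[\|e^t\|\mathbf 1_{\mathcal G}]\le\epsilon'$ for all $t$. Then the output is $\epsilon$-stationary with probability at least $0.83$.*

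*(ii) Let $\sigma=0$ and $K\ge2$. If the exact gradient is supplied whenever $q$ divides $t$, then $q$ visits per step suffice for $\mathbb E\|e^t\|\le\epsilon'$.*

*Proof.* (i) Smoothness gives

$$f(w^{t+1})\le f(w^t)-\frac{\epsilon'}L\Big(\|\nabla f(w^t)\|-2\|e^t\|-\frac{\epsilon'}2\Big).$$

Summing yields $\mathbb E[\|\nabla f(\hat w)\|\mathbf 1_{\mathcal G}]\le3.5\epsilon'$, and Markov's inequality applies.

(ii) As in [7], obtain $G^t$ from $G^{t-1}$ by adding the average of $\nabla f_i(w^t)-\nabla f_i(w^{t-1})$ over $q$ visits. The error is a sum of fewer than $q$ martingale differences, each of variance at most $\epsilon'^2/q$. □

## 4. Client Silence Table

**Theorem 1.** *For every $\zeta\le\infty$ and $K\ge1$,*

$$T_R\le C\,(N+\sigma^2/\epsilon^2)\,\Gamma\ln N .$$

*If $\sigma=0$ and $K\ge2$, then $T_R\le C\big(N\ln N+\Gamma\sqrt{N\ln N}\big)$.*

*Proof.* To run a *pass* at $w$, the server announces its starting time $t_0$. A client returns a gradient at time $t\ge t_0$ only if $R_i^t>t-t_0$, that is, on its first visit of the pass. The pass ends after $N$ gradients, which takes $O(N\ln N)$ visits in expectation. Their average is unbiased for $\nabla f(w)$ and has variance at most $\sigma^2/N$.

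For the first bound, average $1+\lceil\sigma^2/(N\epsilon'^2)\rceil$ passes per step. For the second, use Lemma 1(ii) with $q=\lceil\sqrt{N\ln N}\rceil$. Stopping at ten times the expected cost loses at most $0.1$ in success probability. □

## 5. Optimization with Stateless Clients

We construct one gradient estimator for exact answers and one for noisy answers. Each then yields a complexity bound through Lemma 1.

### 5.1. Exact Gradients

The server keeps a list $\mathcal A$ of reference points. A *class* consists of the clients with the same gradients on $\mathcal A$. A new point $w$ divides each class into *subclasses*. Large subclasses are expensive to count, but one per class can be found by subtraction.

**Algorithm 1** Census

**Input:** A point $w$.
**State:** The list $\mathcal A$, initially empty, and all class sizes.
**Output:** The gradient $\nabla f(w)$.

1. For $r=1,2,4,\dots$:
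   - Make $\lceil CNr\ell\rceil$ visits, each querying $\mathcal A\cup\{w\}$.
   - Estimate each subclass size by rounding $N$ times its frequency.
   - Leave the loop if no class has two estimates above $r$.
2. Replace each estimate above $r$ by its class size minus the other estimates in that class.
3. Let $n_2$ be the maximum, over classes, of the second-largest subclass size (zero if there is none). If $n_2>N/K$, add $w$ to $\mathcal A$ and make the subclasses the new classes.
4. Return the size-weighted average of the subclass gradients at $w$.

**Lemma 2.** *Let $\sigma=0$ and $2\le K\le N$. With probability at least $0.9$, any $n\le I$ adaptive calls to Census are all exact, use at most $K$ queries per visit, and take $O(N^2\ell^2+nN^2\ell/K)$ visits.*

*Proof.* By Bernstein's inequality, a subclass of size at most $2r$ is estimated exactly, and a larger one has an estimate above $r$, except with probability $2e^{-C'\ell}$. Here $C'$ can be made large through the constant in step 1. A union bound covers all subclasses, thresholds and calls. On this event every call is exact and stops with $r\le2\max\{1,n_2\}$, so it costs $O(N(1+n_2)\ell)$.

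The classes of size above $N/K$ formed so far are nested or disjoint. Each addition to $\mathcal A$ increases the number of minimal members of this family. That number starts at one and stays below $K$, so $|\mathcal A|\le K-2$.

At each addition, $n_2$ clients see their class shrink by at least half. The values of $n_2$ over all additions therefore sum to at most $N\log_2N$. Every other call has $n_2\le N/K$. □

**Theorem 2.** *If $\sigma=0$, $2\le K\le N$ and $\zeta\le\infty$, then*

$$T_0\le C\big(N^2\ell^2+N\Gamma\sqrt{\ell/K}\big).$$

*Proof.* Apply Lemma 1 with $q=\lceil N\sqrt{\ell/K}\rceil$, using Census for the $\lceil I/q\rceil$ exact gradients. Abort if a budget in Lemma 2 is exceeded. With probability at least $0.9$, this run agrees with one that is given exact gradients. It therefore succeeds with probability at least $0.73$. □

### 5.2. Stochastic Gradients

Noise destroys exact repetitions. We instead use the fact that every client has mass exactly $1/N$.

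**Lemma 3.** *Consider a uniform mixture of $N$ real distributions whose average variance is $\bar\sigma^2$. Let $\hat x$ be the empirical quantile function of $n$ independent samples. For $0<u\le1/4$, put*

$$A=\bigcup_{k=0}^{N-1}\Big(\frac{k+u}N,\frac{k+1-u}N\Big).$$

*With probability at least $1-2e^{-2nu^2/N^2}$, the average of $\hat x$ over $A$ is within $3\bar\sigma\sqrt u$ of the mixture mean.*

*Proof.* Let $x$ be the quantile function of the mixture, and let $m$ be that of the uniform law on the $N$ component means. These two laws have the same mean. Coupling each sample with its component mean has quadratic cost $\bar\sigma^2$. Since the monotone coupling is optimal on the line,

$$\int_0^1(x-m)=0,\qquad\int_0^1(x-m)^2\le\bar\sigma^2.\tag{1}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical distribution function is uniformly within $u/N$ of the true one with the stated probability. Then $x(t-u/N)\le\hat x(t)\le x(t+u/N)$ on $A$. The estimator therefore lies between the averages of $x$ over $A_\pm=A\pm u/N$.

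Each $A_\pm$ meets all intervals $(k/N,(k+1)/N)$ in equal measure, so the average of $m$ over it is the mixture mean. Finally,

$$\frac1{1-2u}\Big|\int_{A_\pm}(x-m)\Big|\overset{(a)}=\frac1{1-2u}\Big|\int_{[0,1]\setminus A_\pm}(x-m)\Big|\overset{(b)}\le\frac{\bar\sigma\sqrt{2u}}{1-2u}\le3\bar\sigma\sqrt u,$$

where (a) uses the identity in Eq. (1), and (b) uses Cauchy–Schwarz. □

**Theorem 3.** *If $K=1$ and $\epsilon\le\sigma\le\zeta\le\infty$, then $T_0\le C\ell\,\Gamma\zeta_*^2/\epsilon^2$.*

*Proof.* If $\zeta_*=\zeta$, average $C\zeta^2/\epsilon^2$ answers at each step.

Otherwise, at each step first draw $CN\ell$ answers and let $V$ be their span. A visit selects a given client and has noise of norm at most $\sqrt2\sigma$ with probability at least $1/(2N)$. Thus, except with probability $1/(20I)$, every $\nabla f_i(w^t)$ is within $\sqrt2\sigma$ of $V$.

Set $u=(\epsilon'/(6\sigma))^2$ and draw $n=\lceil CN^2\ell/u^2\rceil$ new answers. Apply Lemma 3 to each coordinate of an orthonormal basis of $V$. The coordinate variances $\bar\sigma^2$ sum to at most $\sigma^2$. Except with probability $1/(20I)$, the error in $V$ is therefore at most $\epsilon'/2$.

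On $V^\perp$, use the sample mean. Each projected answer has second moment at most $3\sigma^2$, so the expected error is at most $\sqrt{3\sigma^2/n}\le\epsilon'/2$. Lemma 1(i) completes the proof. □

## 6. Lower Bounds

We first build a function that can be made stationary only by finding many secret keys. We then reduce the lower bound to concealing individual key bits, and give one concealment for each oracle.

### 6.1. A Locked Chain

Fix positive integers $J,B$ and the constants $\eta=2^{-7}$, $\rho=2^{-11}$ and $\lambda=\eta\rho/32$.

Let $\tau(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere. It is $2$-Lipschitz, and its integer translates sum to one. Put $S(x)=\int_{-\infty}^x\tau$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

The model is $w=(s,v^0,v^1,y^1,\dots,y^J)$, where $s\in\mathbb R$ and all other blocks lie in $\mathbb R^B$. Gate $j$ has a *key* $\kappa^j$ and a *marker* $\mu^j$, both in $\{\pm1\}^B$. Define

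$$c_j=\frac1B\sum_b\kappa^j_b\tanh\big(\sqrt B\,v_b^{\,j\bmod2}\big),\qquad m_j=\frac1B\sum_b\mu_b^j\tanh\big(\sqrt B\,y_b^j\big).$$

Set $\psi_j=\Psi(m_j)$ for $1\le j\le J$, with $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>J$. Let $Q=\sum_{j\in\mathbb Z}\tau(s-j)\psi_j$. Define $\theta$ by $\theta(0)=0$ and $\theta'(s)=1-2\sum_{j\le0}\tau(s-j)$. The part shared by all clients is

$$P=\theta(s)-2\sum_{j=1}^J\psi_jS(s-j)-\eta Q\sum_{j=1}^J\tau(s-j)\Psi(c_j)(1+m_j)+\frac\lambda2\big(\|v\|^2+\|y\|^2\big).$$

For each of the $2B$ *lines* $(p,b)\in\{0,1\}\times[B]$, let

$$z_{pb}=\langle a_{pb},w\rangle=s+\rho\sqrt B\,v_b^p,\qquad h_{pb}(z)=\sum_{1\le j\le J,\ j\equiv p\ (2)}\kappa_b^jS(z-j).$$

Then $\|a_{pb}\|^2\le2B$, and at most one term of $h_{pb}'$ is nonzero at any point. The objective is

$$F=P-\frac\eta B\sum_{p,b}h_{pb}(z_{pb}).\tag{2}$$

**Lemma 4.** *The function $P$ is $C$-smooth, and $F(0)-\inf F\le4J$. If $m_J\le1/4$, then $\|\nabla F\|>\lambda/3$.*

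*Proof.* The gradients and Hessians of $c_j$ and $m_j$ have norm at most one. The blocks $y^j$ are disjoint, and at most two translates of $\tau$ are nonzero at any $s$. This gives smoothness independently of $J$ and $B$. Also, $F(0)=0$ and $F\ge-1-2J-2\eta-\eta J\ge-4J$.

Differentiating in $s$ gives $|\partial_sF-(1-2Q)|\le18\eta<1/4$. We may therefore assume $Q\in[1/4,3/4]$. Since $1-Q=\sum_j\tau(s-j)(1-\psi_j)$, some $j\ge1$ has $\tau(s-j)\ge1/8$ and $\psi_j<1$. If $j>J$, then $s>J$, and $\psi_J=0$ would force $Q=0$. Hence $j\le J$ and $m_j<1/2$.

We use one elementary fact. If $\frac1B\sum_b\tanh x_b<1/2$, then at least $B/7$ indices have $x_b<1$, because $\tanh1>0.76$.

*Case $c_j<1/2$.* Let $p=j\bmod2$ and $x_b=\kappa_b^j\sqrt Bv_b^p$. No other gate of this parity is active at $s$, and $P$ without its regularizer is nonincreasing in $c_j$. Therefore

$$\kappa_b^j\sqrt B\,\partial_{v_b^p}F\le\lambda x_b-32\lambda\,\kappa_b^jh'_{pb}(z_{pb}).$$

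If $-64\le x_b<1$, then $\kappa_b^jh'_{pb}(z_{pb})\ge1/8-128\rho=1/16$. If $x_b<-64$, use $|h'_{pb}|\le1$. In both situations the right side is at most $-\lambda$.

*Case $c_j\ge1/2$.* Let $x_b=\mu_b^j\sqrt By_b^j$. Monotonicity in $m_j$ and the bound $Q\tau(s-j)\Psi(c_j)\ge1/32$ give

$$\mu_b^j\sqrt B\,\partial_{y_b^j}F\le\lambda x_b-\frac{\eta}{32}\operatorname{sech}^2x_b\le-\lambda\qquad\text{when }x_b<1.$$

In either case, at least $B/7$ partial derivatives have magnitude at least $\lambda/\sqrt B$. □

**Scaling.** Suppose the $f_i$ are $L_1$-smooth and average to $F$. Put $\gamma=3\epsilon/\lambda$ and replace $f_i(w)$ by $\frac{\gamma^2L_1}{L}f_i\big(\frac{Lw}{\gamma L_1}\big)$. This multiplies gradients, noise and heterogeneity by $\gamma$. Assumption 1 holds with

$$J=\lfloor c\,\Gamma/L_1\rfloor,\tag{3}$$

and an $\epsilon$-stationary output must have $m_J>1/4$. We work in unscaled units from now on.

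### 6.2. Concealing the Keys

Draw all keys and markers independently and uniformly. In both constructions below, an answer equals $\nabla P(w)$ plus a *private part*. The private part may depend on the keys and on extra data attached to each gate, but not on the markers.

Fix a gate $j$. Call a point a *hit* if $c_j>1/4$ or if $m_k>1/4$ for some $k\ge j$. By Lemma 4, every successful output is a hit.

Let $P^{[j]}$ be $P$ with $\Psi(c_j),\psi_j,\dots,\psi_J$ replaced by zero. Its factor $Q$ vanishes for $s\ge j$, so it involves only keys and markers below $j$. Moreover, $\nabla P=\nabla P^{[j]}$ at every point that is not a hit.

The *jammed run* uses $P^{[j]}$ in place of $P$ and keeps the private parts. Let $Z_j$ contain the algorithm's random seed, the markers below $j$, and the keys and extra data of all gates other than $j$.

**Definition 1.** A construction is *$(\nu,\chi)$-concealing* if each visit is assigned at most $2B\nu$ *touched* bits $(j,b)$, before its client is drawn, so that the following hold for every $j$.

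- **(C1)** In the jammed run, $Z_j$ and the earlier answers determine the touched bits of gate $j$, together with a list of at most $3NK$ points. If this list contains no hit, the real visit with the same history and randomness touches the same bits of gate $j$ and gives the same answers.
- **(C2)** Stop the jammed run by any rule based on $Z_j$ and the answers so far. Let $Y$ consist of $Z_j$ and these answers, and let $n_b$ count the executed visits touching $(j,b)$. Then the laws of $(Y,\kappa^j_{-b})$ given $\kappa_b^j=+1$ and given $\kappa_b^j=-1$ have total variation distance $d_b\le4\sqrt{\chi\,\mathbb En_b}$.

Here $\kappa^j_{-b}$ denotes the other bits of the key.

**Lemma 5.** *For a $(\nu,\chi)$-concealing construction, suppose*

$$1\le T\le\frac{10^{-9}J}{\nu\chi},\qquad B\ge\max\{1000,\ 64\ln(4NKTJ)\}.$$

*Then every algorithm with $T$ visits succeeds with probability at most $1/5$.*

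*Proof.* Some gate $j$ receives at most $2B\nu T/J$ touches in expectation in the real run. With probability at least $0.9$, it stays within the budget $20B\nu T/J$. Stop the jammed run just before any visit that would exceed this budget. By (C2) and Cauchy–Schwarz,

$$\sum_bd_b\le4B\sqrt{20\nu\chi T/J}\le B/1000.$$

The mutual information then satisfies

$$\mathrm I(\kappa^j;Y)\overset{(a)}\le\sum_b\mathrm I(\kappa_b^j;Y,\kappa^j_{-b})\overset{(b)}\le\frac{B\ln2}{1000},$$

where (a) uses independence of the bits, and (b) bounds Jensen–Shannon divergence by $\ln2$ times total variation [17].

Join the lists in (C1) for all visits, including a refused one, and add the output if there is one. This gives at most $4NKT$ points, all determined by $Y$.

By Hoeffding's inequality, an independent uniform key or marker has correlation above $1/4$ at a fixed point with probability at most $e^{-B/32}$. The markers from $j$ onward are independent of $Y$, so they cause a hit with probability at most $e^{-B/64}$. The same bound holds for the key under the product of the laws of $\kappa^j$ and $Y$. Applying data processing to the indicator of this event, its actual probability is at most

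$$\frac{\mathrm I(\kappa^j;Y)+\ln2}{B/64}\le0.09.$$

So the list contains a hit with probability below $0.1$. If it contains none and the real run respects the budget, then (C1) shows by induction that the two runs coincide. Their common output is not a hit. □

We verify (C2) with the following sequential bound.

**Lemma 6.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence whose conditional laws satisfy $\mathsf Q_t\ll\mathsf P_t$. Then*

$$\mathrm{TV}(\mathsf P,\mathsf Q)\le2\Big(\mathbb E_{\mathsf P}\sum_t\chi^2(\mathsf Q_t\|\mathsf P_t)\Big)^{1/2}.$$

*Proof.* Let $X_t$ be the likelihood-ratio martingale under $\mathsf P$. Let $X_*$ be its value when it first exceeds $2$, or its final value if it never does. Orthogonality of the increments gives $\mathbb E(X_*-1)^2\le4\,\mathbb E\sum_t\chi^2(\mathsf Q_t\|\mathsf P_t)$. Finally, $\mathrm{TV}=\mathbb E(1-X_{\rm final})_+\le\mathbb E|X_*-1|$. □

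### 6.3. Exact Gradients

Each key bit will be the result of a vote decided by one client. The next lemma shows that a client is hard to detect when many others answer as it does.

**Lemma 7.** *Suppose $M\le N/2$ distinct uniformly drawn clients run the same deterministic program with exact gradients. Let $\mathcal C_i$ be the set of clients that would give the same answers as $i$. The law obtained by deleting $i$ from the pool has $\chi^2$-divergence at most $4M/(N|\mathcal C_i|)$ from the original law.*

*Proof.* Let $X$ count the sampled members of $\mathcal C_i$. Deleting $i$ amounts to conditioning on its absence, so the likelihood ratio is $(1-X/|\mathcal C_i|)/(1-M/N)$. The hypergeometric variable $X$ has variance at most $M|\mathcal C_i|/N$. □

**Theorem 4.** *Let $\sigma=0$, $1\le K\le N$, $N\ge C\ell$ and $\zeta\ge CN\epsilon$. Then*

$$T_0\ge cN^2+cN\Gamma\max\left\{\frac1{K9^K\ell},\ \frac{\exp\big(-C\sqrt{\ln N\,\ln(2K)}\big)}{\ell^3}\right\}.$$

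*Proof.* **Construction.** Take $B$ to be a sufficiently large constant multiple of $\ell$, so that the condition on $B$ in Lemma 5 holds for $T\le N\Gamma$ and $J\le\Gamma$. Assign $n=\lfloor N/(2B)\rfloor\ge N/(4B)$ clients to each line. Unassigned clients hold $P$.

For each bit $(j,b)$, fix a *committee* of $2k+1$ clients in line $(j\bmod2,b)$. We choose $k$ and the committees below. Pick a uniform *swing* member and give it the vote $\omega_{ij}=\kappa_b^j$. Split the other members uniformly into $k$ votes $+1$ and $k$ votes $-1$. Clients outside the committee vote $0$. These random choices are independent across bits. A client in line $(p,b)$ holds

$$f_i=P-\frac{\eta N}B\sum_{j\equiv p}\omega_{ij}S(z_{pb}-j).$$

Each committee's votes sum to its key bit, so the average loss is $F$. Every $f_i$ is $CN$-smooth, and the unscaled heterogeneity is at most $N$. By Eq. (3), we may take $J=\lfloor c\Gamma/N\rfloor$. Assume for now that $J\ge1$.

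A query reveals at most one vote of the queried client. Let $\Lambda$ bound the number of different answer sequences that the clients of one line can produce under one program, in either the real or the jammed run.

**Condition (C1).** Say that a visit touches $(j,b)$ if some client of the corresponding line $(p,b)$ would, if drawn, make a query with $|z_{pb}-j|<1$. At most $K\Lambda$ bits per line are touched, so $\nu=K\Lambda$.

Until its first such query, a client's jammed execution does not use its vote at gate $j$. The touched bits of that gate are therefore determined by $Z_j$ and the history. To form the list, run the jammed program for every client and each of the three possible values of its vote at gate $j$. If no listed point is a hit, every client has identical real and jammed executions.

**Condition (C2).** Fix $b$, and let $i_*$ be the swing member for $(j,b)$. Define a comparison run that deletes $i_*$ from the pool in exactly those visits that touch $(j,b)$. This run never uses the swing vote. Its law, jointly with $Z_j$ and $\kappa^j_{-b}$, therefore does not depend on $\kappa_b^j$.

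Given all votes, $i_*$ is uniform among the $k+1$ majority members and is independent of the jammed run. By Lemma 7 with $M=1$, the divergence of a touching visit, averaged over $i_*$, is at most

$$\frac1{k+1}\sum_{i\text{ in the majority}}\frac4{N|\mathcal C_i|}\le\frac{4\Lambda}{N(k+1)}=:\chi .$$

The inequality holds because each answer sequence contributes at most one to $\sum_i1/|\mathcal C_i|$. Apply Lemma 6 conditionally on $Z_j$, the votes and $i_*$, and average using Jensen's inequality. The triangle inequality through the comparison law gives (C2). Lemma 5 now yields

$$T_0\ge\frac{c\,\Gamma(k+1)}{K\Lambda^2}.\tag{4}$$

**Large committees.** Let $2k+1$ be the largest odd integer at most $n$, and choose any committees. Then $k+1\ge n/3$ and $\Lambda\le3^K$. Eq. (4) gives the first term of the maximum.

**Sparse committees.** Let $r=\lceil\sqrt{\ln N/\ln(2K)}\rceil$, and let $2k+1$ be the largest odd integer at most $n^{1-1/r}$. Then $k+1\ge N^{1-1/r}/(12B)$.

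For independent uniform committees in one line, the probability that some $r$ of them share $rB$ clients is at most

$$J^r\binom n{rB}\Big(\frac{2k+1}n\Big)^{r\cdot rB}\le\frac{J^r}{(rB)!}<1.$$

In every line, fix committees with no such intersection.

A client's answers are determined by the sequence of its votes at the distinct gates it probes. At most $(2K)^r$ sequences have fewer than $r$ nonzero votes. There are also at most $(2K)^r$ prefixes ending at an $r$-th nonzero vote. Each such prefix identifies $r$ committees, so fewer than $rB$ clients produce it. Thus $\Lambda\le rB(2K)^r$, and Eq. (4) becomes

$$T_0\ge\frac{c\,\Gamma N^{1-1/r}}{B^3(2K)^{4r+1}}.$$

Since $\ln(2K)\le2\ln N$, this gives the second term of the maximum.

**The additive term.** Use one committee with $2k+1\in\{N-1,N\}$ and a uniform key bit $\kappa$. On $\mathbb R$, set $f_i(w)=Lw^2/2+2\epsilon N\omega_iw$. Then $f'(w)=Lw+2\epsilon\kappa$, and the initial gap is $2\epsilon^2/L\le\Delta$. An $\epsilon$-stationary point determines $\kappa$.

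There are at most three answer sequences. The same deletion argument bounds the total variation between the two cases by $C\sqrt T/N$, so $T_0\ge cN^2$. This also covers $J=0$, where $N\Gamma\le CN^2$. □

**Remark.** Theorem 4 extends to the sampling scheme of [1], with $M\le N/2$ distinct clients per round, provided they all run one deterministic program chosen by the server. Lemma 7 multiplies $\chi$ by $M$, and the rest of the proof is unchanged. The required number of rounds is therefore at least the stated bound divided by $M$.

### 6.4. Stochastic Gradients

Here clients pass probability mass along a row of possible answers. The gain and loss cancel at every interior site. The server can see a change only at the two ends, where it is masked by many other clients.

**Theorem 5.** *Let $K=1$, $\sigma\le\zeta\le\infty$ and $\min\{N,\Gamma,\sigma^2/\epsilon^2\}\ge C\ell$. Then*

$$T_0\ge\frac{c\,\Gamma\zeta_*^2}{\ell^4\epsilon^2}.$$

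*Proof.* **Parameters.** Choose $B=\Theta(\ell)$ so that the condition on $B$ in Lemma 5 holds for $T\le\Gamma N^2\sigma^4/\epsilon^4$ and $J\le\Gamma$. Assign $n=\lfloor N/(2B)\rfloor$ clients to each line, and put $\sigma'=\sigma/\gamma$ and $\zeta'=\zeta/\gamma$. The hypotheses ensure $n\ge4$ and $\sigma'^2\ge9B$. Define

$$X=\min\Big\{\frac{\zeta'}{3\sqrt B},\ \Big\lfloor\frac n2\Big\rfloor\frac{\sigma'^2}B\Big\},\qquad W=\Big\lceil\frac{XB}{\sigma'^2}\Big\rceil,\qquad D=\frac XW,$$

$$k=\Big\lfloor\frac n{2W}\Big\rfloor,\qquad u_0=\frac{\eta N}{BWkD}.$$

Then $W\le n/2$ and $1\le D\le\sigma'^2/B$. Also $n/4\le Wk\le n/2$, so $Du_0\le16\eta=1/8$.

**Construction.** In line $(p,b)$, the possible private answers are the *sites* $lDa_{pb}$ for $l=0,\dots,W$. For each $l<W$, assign $k$ clients that return site $l+1$ with probability

$$u(w)=u_0\big(2-h'_{pb}(z_{pb})\big)\in[u_0,3u_0],$$

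and site $l$ otherwise. Another $\lfloor n/4\rfloor$ clients always return site $W$. All remaining clients, including unassigned ones, return zero.

The mean private answer of a randomizing client is the gradient of

$$D(l+2u_0)z_{pb}-Du_0h_{pb}(z_{pb}).$$

The linear terms of all clients average to a fixed function that does not depend on the keys. Subtract it from every loss. Since $WkDu_0/N=\eta/B$, the average loss is then exactly Eq. (2).

The noise variance is at most $3u_0D^2\|a_{pb}\|^2\le BD\le\sigma'^2$. The heterogeneity is at most $2WD\sqrt{2B}\le\zeta'$. Each loss is $CB$-smooth, so Eq. (3) allows $J=\lfloor c\Gamma/B\rfloor\ge1$.

**Concealment.** A query touches $(j,b)$ if $|z_{pb}-j|<1$ for $p=j\bmod2$. Thus $\nu=1$, and (C1) holds with the query itself as the list.

Every interior site has probability $\big(ku+k(1-u)\big)/N=k/N$, whatever the keys are. Define a comparison run by replacing $\kappa_b^j$ with zero in the private parts. At a touching query, this changes only the probabilities of zero and of site $W$ in line $(p,b)$. Each changes by at most $ku_0/N=\eta/(BX)$, and each has probability at least $\lfloor n/4\rfloor/N\ge1/(32B)$. The divergence is therefore at most

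$$2\cdot32B\Big(\frac\eta{BX}\Big)^2\le\frac1{BX^2}=:\chi .$$

At other queries it is zero. The comparison law does not depend on $\kappa_b^j$, so Lemma 6 gives (C2) as before.

By Lemma 5, $T_0\ge cJBX^2\ge c\,\Gamma X^2$. Finally, $X\ge c\,\zeta_*/(\epsilon B^2)$. □

## 7. Discussion of Optimization Complexity

Tab. 1 compares the two models under the size conditions of Theorems 4 and 5.

| Oracle | Heterogeneity | Stateless clients | With a silence counter |
|---|---|---|---|
| Exact, fixed $K\ge2$ | $CN\epsilon\le\zeta\le\infty$ | $\tilde\Theta(N^2+N\Gamma)$ | $\tilde O(N+\sqrt N\,\Gamma)$ |
| Noisy, $K=1$ | $\sigma\le\zeta\le N\sigma^2/\epsilon$ | $\tilde\Theta(\zeta^2L\Delta/\epsilon^4)$ | $\tilde O(N\Gamma+\sigma^2L\Delta/\epsilon^4)$ |
| Noisy, $K=1$ | $N\sigma^2/\epsilon\le\zeta\le\infty$ | $\tilde\Theta(N^2\sigma^4L\Delta/\epsilon^6)$ | $\tilde O(N\Gamma+\sigma^2L\Delta/\epsilon^4)$ |

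Table 1. Number of visits needed to find an $\epsilon$-stationary point.

FedCVC [1] treats the factor $N/M$ as a cost of stale dual variables. By the remark after Theorem 4, stateless clients with a fixed number of local queries also pay this factor, up to logarithms, whatever the server does. Removing all client state therefore does not remove the factor. By Theorem 1, the memory that reduces it can be very small: a client only needs to know whether it has already been counted.

Three restrictions should be kept in mind. First, the lower bounds assume access through gradients alone, and a persistent identifier or a hash of the raw data lies outside the model. Second, Theorem 5 uses independent visits and a noise law that depends on the query point. Third, we do not determine the complexity for exact gradients with $K=1$, for noisy gradients with $K\ge2$, or the precise exponent when $K$ is polynomial in $N$.
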